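# Hidden regular variation: The price of unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for hidden regular variation requires standardized margins, and these are rarely known. We measure the loss by the smallest total variation error with which any procedure can reproduce the exactly standardized observations in a region. The error is taken uniformly over a neighborhood of a density that is log-Lipschitz in logistic margins. In every dimension $d\ge2$, and for thresholds well inside the range of the data, we give a necessary and sufficient condition for this error to vanish. On the cone where $l$ components are large, under a first moment condition and with at least one expected exceedance, its exact order is the square root of the tail dependence coefficient. Randomized ranks attain this order. For the error to vanish it is necessary, but not sufficient, that the cone be hidden. When it does vanish, a bias condition yields confidence intervals, a variance comparison of risk estimators, and a test of finiteness for hidden measures with regular angular tails.

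*Keywords:* Regular variation; ranks; deficiency; hidden angular measure; risk sets.

## 1. Introduction

A random vector $\mathbf X$ is regularly varying on a cone if, for some scaling function $b(t)\uparrow\infty$, the measures $tP[\mathbf X/b(t)\in\cdot]$ converge vaguely there to a non-zero Radon measure. The limit $\nu$ on $\mathbb E=[0,\infty]^d\setminus\{\mathbf 0\}$ may give no mass to
$$\mathbb E^{(l)}=\{\mathbf x\in\mathbb E:x^{(l)}>0\},$$
where $x^{(l)}$ is the $l$-th largest component. We then call this cone *hidden*. Building on [11, 14], Mitra and Resnick [13] look for a further regular variation on such cones, called hidden regular variation (HRV). Regular variation on $\mathbb E^{(l)}$ amounts to
$$P\Big[\Big(\frac{X^{(l)}}t,\frac{\mathbf X}{X^{(l)}}\Big)\in\cdot\ \Big|\ X^{(l)}>t\Big]\Rightarrow \mathrm{Pareto}(\alpha^{(l)})\times S^{(l)},\tag{1.1}$$
where $S^{(l)}$ is the hidden angular measure.

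In applications $\mathbf X$ is not observed. It is obtained from the data through unknown marginal distributions, and ranks are used in its place. Rank-based estimators of the limit in (1.1) are consistent [8, 13]. The concluding section of [13] asks for confidence intervals, for a provable comparison of semi-parametric and non-parametric estimators, and for a test of finiteness of the hidden measure. With known margins these are questions about independent observations. This raises a more basic question: what is lost by not knowing the margins?

The closest earlier results concern particular estimators. For asymptotically independent pairs, the effect of ranking drops out of the Gaussian limits of Draisma et al. [6] and Lalancette, Engelke and Volgushev [9]. Under asymptotic dependence, ranking adds a term to the linearization of empirical tail dependence functions; see Bücher et al. [5]. Approximations in Hellinger distance, which cover all statistics at once, are available for known margins [7].

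We answer the question for all procedures and all statistics simultaneously, using Le Cam's deficiency [10]. Our standing assumption is that the density, in logistic margins, has a Lipschitz logarithm. The *price* of a region is the deficiency over a neighborhood of that density.

Theorem 2.1 bounds the price from above and below, for every sample size. Both bounds are governed by one quantity: the expected sum of the reciprocal ranks, counted from the nearer end, of the observations in the region. For thresholds of smaller order than $n$, the price vanishes exactly when this sum does. For the regions $\{X^{(l)}>t\}$ there are three consequences.

1. If $\nu(\mathbb E^{(l)})>0$, no procedure removes the effect of the unknown margins.
2. Under a first moment condition, and with at least one expected exceedance, the price has exact order $(tP[X^{(l)}>t])^{1/2}$. Pairwise asymptotic independence is not needed.
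3. HRV does not make the margins irrelevant, even when $\alpha^{(l)}>1$. In a bivariate family whose hidden angular measure has tail index $\beta<1$, the price vanishes if and only if the expected number of exceedances is $o(n^{\beta(\alpha-1)/(\alpha-\beta)})$, where $\alpha=\alpha^{(2)}$.

The upper bound uses the randomization of Bell and Doksum [1], which also underlies the empirical beta copula [16]. For the lower bound we add a ripple to the density. A nearly undetectable change of one margin shifts the ripple by half a period and so reverses its sign. Mixture bounds in which two perturbations multiply appear in Robins et al. [15].

### 1.1. Outline

Section 2 defines the price, states the main theorem and gives examples. Sections 3 and 4 prove the upper and lower bounds. Section 5 returns to the three statistical questions of [13], and Section 6 lists open issues. Two lemmas are proved in the appendices.

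### 1.2. Notation

**1.2.1. Vectors and standardization.** Superscripts denote components, $\mathbf y^{-j}$ omits the $j$-th component, and $\|\mathbf y\|=\max_j|y^j|$. The data $\mathbf Z_1,\dots,\mathbf Z_n$ are iid in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F^j$. Put
$$X^j=\frac{F^j(Z^j)}{1-F^j(Z^j)},\qquad Y^j=\log X^j .$$
Then $P[X^j>t]=1/(1+t)$. The variable $Y^j$ has the logistic distribution function $\Lambda$, whose density satisfies $e^{-|y|}/4\le\lambda(y)\le e^{-|y|}$.

**1.2.2. Anti-ranks.** Let $r_i^j=\#\{m:Z_m^j\ge Z_i^j\}$. For each $j$, draw a fresh independent logistic sample of size $n$, and let $\tilde Y_i^j$ be its $r_i^j$-th largest value. We call $\tilde{\mathbf Y}_1,\dots,\tilde{\mathbf Y}_n$ the *randomized ranks*, and set $\tilde X_i^j=\exp\tilde Y_i^j$.

**1.2.3. Distances and constants.** We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random elements, these refer to their laws. Recall that $\mathrm{TV}\le H$, and that $H^2$ is convex and is subadditive over products. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and on the Lipschitz constant $L$ below.

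## 2. The price of unknown margins

### 2.1. Definitions

Let $\mathcal F_L$ be the set of positive densities $f$ on $\mathbb R^d$ with logistic margins and
$$|\log f(\mathbf y)-\log f(\mathbf z)|\le L\sum_j|y^j-z^j|.$$
Fix $f\in\mathcal F_L$ and let
$$\mathcal N(f)=\{g\in\mathcal F_{L+1}:f/2\le g\le2f\}.$$

With known margins, the observations in a Borel set $B$ form the point measure
$$\Xi_B=\sum_{i=1}^n1_B(\mathbf Y_i)\,\delta_{\mathbf Y_i}.$$
Define $\tilde\Xi_B$ in the same way from the randomized ranks. The *price* of $B$ is
$$\Delta_n(B)=\inf_K\ \sup\ \mathrm{TV}\big(K(\mathbf Z_1,\dots,\mathbf Z_n),\ \Xi_B\big).$$
The infimum is over all randomized procedures $K$, which may depend on $f$. The supremum is over all continuous margins and all densities $g\in\mathcal N(f)$ of $\mathbf Y$. Thus, for losses in $[0,1]$, any decision rule based on $\Xi_B$ can be imitated from the raw data with a change in risk arbitrarily close to $\Delta_n(B)$ or smaller. The price increases with $B$.

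A *region* is a non-empty union of half-open unit cubes from one translate of the integer lattice. Let $[\mathbf y]_b$ be $\mathbf y$ with each component truncated to $[-b,b]$. A set has *extent* $b\ge1$ if membership depends only on $[\mathbf y]_b$. Such a set may be unbounded.

With expectations taken under $f$, put $\kappa_n(y)=1\wedge(e^{|y|}/n)$ and
$$\varepsilon_n(B)=nE[\kappa_n(\|\mathbf Y\|);\mathbf Y\in B],\qquad v_n(B)=nE[\kappa_n(\|\mathbf Y\|)^2;\mathbf Y\in B].$$
If $u=1-\Lambda(Y_i^j)$, then $E[1/r_i^j\mid\mathbf Y_i]=(1-(1-u)^n)/(nu)$. Hence
$$\varepsilon_n(B)\asymp E\sum_{i:\mathbf Y_i\in B}\ \sum_{j=1}^d\Big(\frac1{r_i^j}+\frac1{n+1-r_i^j}\Big).$$

### 2.2. The main result

**Theorem 2.1.** *Let $f\in\mathcal F_L$ and $n\ge1$, and let $B$ be a region. Write $\varepsilon=\varepsilon_n(B)$ and $v=v_n(B)$.*

*(i) We have*
$$\Delta_n(B)\ge c\,\frac{\varepsilon^2}{\varepsilon^2+v}\,(1\wedge\sqrt\varepsilon).$$

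*(ii) If $B$ has extent $b$, then*
$$\Delta_n(B)\le\sup_{g\in\mathcal N(f)}\mathrm{TV}(\tilde\Xi_B,\Xi_B)\le C\big(\sqrt\varepsilon+e^b/n\big).$$

*(iii) If the regions $B_n$ have extents $b_n$ with $e^{b_n}=o(n)$, then $\Delta_n(B_n)\to0$ if and only if $\varepsilon_n(B_n)\to0$.*

*Proof.* Parts (ii) and (i) are proved in Sections 3 and 4. Since $v\le\varepsilon$, the fraction in (i) is at least $\varepsilon/(1+\varepsilon)$, and (iii) follows. ∎

### 2.3. The cones $\mathbb E^{(l)}$

For $t\ge1$, the set $B_t=\{y^{(l)}>\log t\}$ is a region of extent $1+\log t$. Put
$$k=nP[X^{(l)}>t],\qquad \chi(t)=tP[X^{(l)}>t]\le d .$$
So $k$ is the expected number of exceedances, and $\chi(t)$ is the tail dependence coefficient of the cone at level $t$. Let $D_t\ge1$ have the law of $e^{\|\mathbf Y\|}/t$ given $\mathbf Y\in B_t$. Then
$$\varepsilon_n(B_t)=\chi(t)\,E[D_t\wedge(n/t)].\tag{2.1}$$

**Corollary 2.2.** *Let $f\in\mathcal F_L$ and $2\le l\le d$.*

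*(i) If $t=t_n=o(n)$, then $\Delta_n(B_t)\to0$ if and only if (2.1) tends to zero.*

*(ii) If $\mathbf X$ is regularly varying on $\mathbb E$ with $\nu(\mathbb E^{(l)})>0$, then $\liminf\Delta_n(B_t)>0$ whenever $t\to\infty$ and $t\le n$.*

*(iii) If $k\ge1$ and $E[D_t\wedge(n/t)]\le M$, then*
$$\Delta_n(B_t)\asymp\sqrt{\chi(t)},$$
*with constants that also depend on $M$. Randomized ranks attain this order.*

*Proof.* Part (i) is Theorem 2.1(iii). In (ii), $\varepsilon_n(B_t)\ge\chi(t)$, which has a positive limit, so Theorem 2.1(i) applies.

In (iii), $t/n=\chi(t)/k\le\chi(t)\le d$, so Theorem 2.1(ii) gives the upper bound. For the lower bound, let $B'$ be the union of the cubes of $B_t$ that meet $\{\kappa_n(\|\mathbf y\|)\le2Mt/n\}$. By Markov's inequality, $B'$ carries at least half the mass of $B_t$. On $B'$ we have $t/(dn)\le\kappa_n(\|\mathbf y\|)\le2eMt/n$. Hence
$$\varepsilon_n(B')\ge\chi(t)/(2d),\qquad v_n(B')\le CM^2\chi(t)^2/k .$$
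Apply Theorem 2.1(i) to $B'$. ∎

**Remark 2.3.** Under (1.1), the order in (iii) is $t^{-(\alpha^{(l)}-1)/2+o(1)}$. When $l=d$, the variable $D_t$ converges in law to the product of a Pareto variable and $\|\boldsymbol\theta\|$, with $\boldsymbol\theta\sim S^{(l)}$ independent of it. The hypothesis of (iii) is therefore a pre-limit, first moment relative of the finiteness condition $\int\|\boldsymbol\theta\|^{\alpha^{(l)}}dS^{(l)}<\infty$ of [13, Theorem 5.1].

### 2.4. Examples

In both examples $t\to\infty$ and $t=o(n)$.

**Example 2.4.** This is a smooth counterpart of the vector $(X,2X,Y)$ of [13]. Let
$$P[X^j>x^j,\ j=1,2,3]=\frac1{(1+x^1+x^2)(1+x^3)}.$$
Then $f(\mathbf y)=2e^{y^1+y^2}(1+e^{y^1}+e^{y^2})^{-3}\lambda(y^3)$ belongs to $\mathcal F_2$. The cone $\mathbb E^{(2)}$ is not hidden, so its price stays bounded away from zero.

On $\mathbb E^{(3)}$ there is HRV, with $\chi(t)\asymp1/t$ and $P[D_t>r]\asymp1/r$ for $r\ge1$. Thus $\varepsilon_n(B_t)\asymp t^{-1}\log(n/t)$. The price vanishes if and only if $t/\log n\to\infty$.

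**Example 2.5.** Let $d=l=2$, $1<\alpha<2$ and $0<\beta<\alpha$, with $\beta\ne1$. Constants here depend on $\alpha$ and $\beta$. With $u=\max_j|y^j|$ and $u'=\min_j|y^j|$, set
$$f_0(\mathbf y)=\gamma\exp\{-u-|(\alpha-\beta)u'-(1-\beta)u|\}.$$
For small $\gamma>0$, the common margin $\lambda_0$ of $f_0$ is at most $\lambda/2$. Put $\bar\lambda=\lambda-\lambda_0$ and
$$f(\mathbf y)=f_0(\mathbf y)+\bar\lambda(y^1)\bar\lambda(y^2)\Big/\int\bar\lambda .$$
This density has logistic margins. Both summands are log-Lipschitz, so $f\in\mathcal F_L$ for some $L$.

On $(0,\infty)^2$, the functions $t^\alpha f(\mathbf y+\mathbf 1\log t)$ converge to $\gamma e^{-\beta u-(\alpha-\beta)u'}$ and are dominated by a multiple of this limit. So HRV holds with $\alpha^{(2)}=\alpha$ and $S^{(2)}(\|\boldsymbol\theta\|>r)=r^{-\beta}$, and $k\asymp nt^{-\alpha}$.

Integrating out $u'$ shows that the density of $\|\mathbf Y\|$, restricted to the event $\mathbf Y\in B_t$, is at most a constant times
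$$\min\{e^{-u},\,t^{\beta-\alpha}e^{-\beta u}\}+t^{-1}e^{-u},\qquad u>\log t.$$
It has exactly this order for $u\ge1+\log t$. We integrate it against $n\wedge e^u$.

* If $\beta>1$, then $\varepsilon_n(B_t)\asymp t^{1-\alpha}+t^{-1}\log(n/t)$. So $\Delta_n(B_t)\asymp t^{-(\alpha-1)/2}$ whenever $k\ge1$ and $t^{2-\alpha}\ge\log n$.
* If $\beta<1$, then $1\wedge\varepsilon_n(B_t)\asymp1\wedge(n^{1-\beta}t^{\beta-\alpha})$. So
$$\Delta_n(B_t)\to0\quad\text{if and only if}\quad k=o\big(n^{\beta(\alpha-1)/(\alpha-\beta)}\big).$$

The hidden index is the same in the two cases. The difference comes from the tail of the angle.

## 3. Randomized ranks

The upper bound needs less smoothness than Theorem 2.1 assumes. Suppose that $\mathbf Y$ has a positive, locally Lipschitz density $g$. Put $\ell_j(\mathbf y)=\partial_j\log\{g(\mathbf y)/\lambda(y^j)\}$, and assume that for some $L\ge1$,
$$E[\ell_j(\mathbf Y)^2\mid Y^j]\le L^2,\qquad j=1,\dots,d.\tag{3.1}$$
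This also holds for non-singular Gaussian copulas. There, given $Y^j$, the score $\ell_j$ is a centered normal variable of bounded variance.

For a non-empty Borel set $B$, let $B^+=\{\mathbf y:\operatorname{dist}(\mathbf y,B)<2\}$, with distance in the maximum norm. Put
$$\epsilon_j=nE\big[(L^2+\ell_j(\mathbf Y)^2)\,\kappa_n(Y^j);\ \mathbf Y\in B^+\big].$$

**Proposition 3.1.** *Assume (3.1), and let $B$ have extent $b$. Then, with an absolute constant $C$,*
$$\mathrm{TV}(\tilde\Xi_B,\Xi_B)\le C\sum_{j=1}^d\sqrt{\epsilon_j}+Cd\,e^b/n.$$

To prove this we soften the boundary of $B$. Let
$$\vartheta(\mathbf y)=\tfrac\pi2\min\{1,(2-\operatorname{dist}(\mathbf y,B))_+\}.$$
Select the observations independently, the $i$-th with probability $\sin^2\vartheta(\mathbf Y_i)$, and let $\xi_i$ indicate selection. The next lemma randomizes one component of the selected observations. It retains the other components of *all* observations, which is what allows us to iterate.

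**Lemma 3.2.** *Assume (3.1). For each $j$, with an absolute constant $C$,*
$$\mathrm{TV}\Big((\xi_i,\xi_i\tilde Y_i^j,\mathbf Y_i^{-j})_{i\le n},\ (\xi_i,\xi_iY_i^j,\mathbf Y_i^{-j})_{i\le n}\Big)\le C\sqrt{\epsilon_j}.$$

*Proof.* See Appendix A. ∎

*Proof of Proposition 3.1.* Let $\mathcal D_j$ be the array whose $i$-th row is
$$(\xi_i,\ \xi_iY_i^1,\dots,\xi_iY_i^j,\ Y_i^{j+1},\dots,Y_i^d).$$
Let $\tilde{\mathcal D}_j$ be the same array with the first $j$ components randomized. Consider the Markov kernel that ranks component $j$, replaces it by fresh order statistics, and erases it from the unselected rows. It sends the law of $\tilde{\mathcal D}_{j-1}$ to that of $\tilde{\mathcal D}_j$. By Lemma 3.2, it sends the law of $\mathcal D_{j-1}$ to within $C\sqrt{\epsilon_j}$ of that of $\mathcal D_j$. Kernels contract total variation, so
$$\mathrm{TV}(\tilde{\mathcal D}_d,\mathcal D_d)\le C\sum_j\sqrt{\epsilon_j}.$$

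Every $i$ with $\mathbf Y_i\in B$ is selected. It remains to bound the probability that $\tilde{\mathbf Y}_i\in B$ for some unselected $i$. Suppose that $\tilde{\mathbf Y}_i\in B$ and $\|[\mathbf Y_i]_{b+1}-[\tilde{\mathbf Y}_i]_{b+1}\|\le1$. Then some $\mathbf y$ with $\|\mathbf y-\mathbf Y_i\|\le1$ satisfies $[\mathbf y]_b=[\tilde{\mathbf Y}_i]_b$. This $\mathbf y$ lies in $B$, so $i$ is selected.

Fix a component, and let $W_m$ and $V_m$ be its true and fresh order statistics. If $[V_m]_{b+1}-[W_m]_{b+1}>1$ for some $m$, there is an $x\in\frac12\mathbb Z$ with $|x|\le b+1$ and
$$\#\{m:W_m\le x\}>\#\{m:V_m\le x+\tfrac12\}.$$
The first count minus the second has mean at most $-cne^{-|x|}$ and variance at most $Cne^{-|x|}$. By Chebyshev's inequality, the event has probability at most $Ce^{|x|}/n$. Sum over $x$, over the two signs of the displacement, and over the components. ∎

*Proof of Theorem 2.1(ii).* For $g\in\mathcal N(f)$ we have $|\ell_j|\le L+2$ and $g\le2f$. So (3.1) holds with $L+2$, and $\epsilon_j\le C\varepsilon_n(B^+)$. Up to a null set, $B^+$ is covered by the translates $B+\mathbf z$ with $\mathbf z\in\{-2,\dots,2\}^d$. Since $f$ and $\kappa_n$ are log-Lipschitz, $\varepsilon_n(B^+)\le C\varepsilon_n(B)$. Now apply Proposition 3.1. ∎

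## 4. A bound for all procedures

*Proof of Theorem 2.1(i).* Relabel the components so that $nE[\kappa_n(Y^1);\mathbf Y\in B]\ge\varepsilon/d$. The lattice cuts the first axis into unit intervals $J_s$ with centers $x_s$, $s\in\mathbb Z$. Put
$$\mu_s=nP[Y^1\in J_s],\qquad m_s=1\vee\mu_s,\qquad p_s=P[\mathbf Y\in B\mid Y^1\in J_s].$$
On $J_s$ we have $\kappa_n\asymp1/m_s$. Therefore
$$\sum_s\frac{\mu_sp_s}{m_s}\asymp\varepsilon,\qquad\sum_s\frac{\mu_sp_s}{m_s^2}\le Cv.\tag{4.1}$$
Let $h_s=\eta/\sqrt{m_s}$, where $0<\eta\le\eta_0$ and $\eta_0\le1/8$ is a small constant. The constants below do not depend on $\eta$.

**Step 1: Two densities.** On a cube of $B$ with center $\mathbf q$, define
$$a(\mathbf y)=\frac{f(\mathbf q)}{f(\mathbf y)}\,(1-8|y^1-q^1|)_+\prod_{j=2}^d\sin2\pi(y^j-q^j),$$
and let $a=0$ off $B$. This function vanishes on the boundary of each cube. So it is bounded and Lipschitz on $\mathbb R^d$, with constants at most $C$. For $y^1\in J_s$, put
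$$\phi(\mathbf y)=\gamma h_s\sin\{\pi(y^1-x_s)/h_s\}\,a(\mathbf y).$$
Fix $\gamma=\gamma(L,d)>0$ so small that $|\phi|\le1/2$ and $|\partial_j\phi|\le1/2$ for all $j$.

On each cube, $f\phi$ is odd in each coordinate about the center. As $d\ge2$, all its one-dimensional margins vanish. Hence
$$g_\pm=f(1\pm\phi)\in\mathcal N(f).$$

**Step 2: Their distance when the margins are known.** Let $Q_\pm$ be the law of $\Xi_B$ under $g_\pm$. Take expectations under $f$. On a cube $Q$ of $B$ lying over $J_s$, we have $E[\phi^2;Q]\asymp h_s^2P[\mathbf Y\in Q]$. So (4.1) gives
$$\sigma^2:=nE\phi^2\asymp\eta^2\varepsilon,\qquad nE\phi^4\le C\eta^4v.$$

Write $\phi_i=\phi(\mathbf Y_i)$. Since $\phi$ vanishes off $B$, the likelihood ratios $\prod_i(1\pm\phi_i)$ are functions of $\Xi_B$. Thus
$$\mathrm{TV}(Q_+,Q_-)=\tfrac12E\Big|\prod_i(1+\phi_i)-\prod_i(1-\phi_i)\Big|=E|e_1+e_3+\cdots|,$$
where $e_r$ is the $r$-th elementary symmetric polynomial in the $\phi_i$. These polynomials are orthogonal, and $Ee_r^2\le\sigma^{2r}/r!$. If $\sigma\le1$, it follows that $E|e_3+e_5+\cdots|\le\sigma^3$.

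By Hölder's inequality,
$$E|e_1|\ge\frac{\sigma^3}{(Ee_1^4)^{1/2}}\ge\frac{\sigma^3}{(3\sigma^4+nE\phi^4)^{1/2}}.$$
With $\varrho=\varepsilon^2/(\varepsilon^2+v)$, we obtain for $\sigma\le1$ that
$$\mathrm{TV}(Q_+,Q_-)\ge c\eta\sqrt{\varepsilon\varrho}-C\eta^3\varepsilon^{3/2}.\tag{4.2}$$

**Step 3: Random margins.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For $\tau\in\{0,1\}^{\mathbb Z}$, let
$$T_\tau(x)=x+\tau_sh_s\,\zeta(x-x_s),\qquad x\in J_s.$$
For small $\eta_0$, this is an increasing diffeomorphism that preserves each $J_s$. If $\mathbf Y$ has density $g_\pm$, then
$$\mathbf Z=(T_\tau^{-1}(Y^1),Y^2,\dots,Y^d)$$
has continuous margins, and its standardization is $\mathbf Y$. Let $\bar P_\pm$ be the law of $n$ such observations, averaged over independent fair choices of the $\tau_s$.

**Lemma 4.1.** $\mathrm{TV}(\bar P_+,\bar P_-)\le C\eta^2\sqrt\varepsilon$.

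The proof is in Appendix B. Note the extra factor $\eta$ in comparison with the leading term of (4.2).

**Step 4: Conclusion.** Suppose that a procedure has error at most $\Delta$ for both densities and every $\tau$. By convexity it sends $\bar P_\pm$ to within $\Delta$ of $Q_\pm$. Hence
$$2\Delta\ge\mathrm{TV}(Q_+,Q_-)-\mathrm{TV}(\bar P_+,\bar P_-)\ge\eta\sqrt\varepsilon\,\big(c\sqrt\varrho-C\eta^2\varepsilon-C\eta\big).$$
Choose $\eta=c_1\sqrt\varrho/(1\vee\sqrt\varepsilon)$ with $c_1=c_1(L,d)$ small. Then $\eta\le\eta_0$ and $\sigma\le1$, and the bracket is at least $c\sqrt\varrho/2$. This gives $\Delta\ge c\varrho\,(1\wedge\sqrt\varepsilon)$. ∎

## 5. Confidence intervals, risk sets and finiteness

Assume $f\in\mathcal F_L$ and (1.1), and write $\alpha=\alpha^{(l)}$. Let $t\to\infty$, $k\to\infty$ and $t=o(n)$, and suppose that (2.1) tends to zero. Let $\Gamma$ be a measurable function of the angle, recording the features that will be used. We impose the bias condition
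$$k\,H^2\Big(P\big[\big(X^{(l)}/t,\ \Gamma(\mathbf X/X^{(l)})\big)\in\cdot\mid X^{(l)}>t\big],\ \mathrm{Pareto}(\alpha)\times S^{(l)}\circ\Gamma^{-1}\Big)\to0.\tag{5.1}$$
Conditions of this type are also used when the margins are known [7].

Let $N$ be the number of observations with $\tilde X_i^{(l)}>t$. Number them in random order, and put
$$R_i=\tilde X_i^{(l)}/t,\qquad\Theta_i=\Gamma(\tilde{\mathbf X}_i/\tilde X_i^{(l)}),\qquad\hat\alpha=N\Big/\sum_{i\le N}\log R_i.$$

**Corollary 5.1.** *Under these assumptions, the following hold.*

*(i) If $\chi^2_{2N,p}$ is the $p$-quantile of the chi-square law with $2N$ degrees of freedom, then*
$$P\big[\alpha\le\hat\alpha\,\chi^2_{2N,p}/(2N)\big]\to p.$$

*(ii) Let $A=\{\mathbf x:x^{(l)}>\rho(\Gamma(\mathbf x/x^{(l)}))\}$, where $\rho$ is measurable with values in $[1,\infty]$. Estimate $p_n=P[\mathbf X\in tA]$ by*
$$\hat p_0=\frac1n\sum_{i\le N}1\{R_i>\rho(\Theta_i)\}\qquad\text{or}\qquad\hat p_1=\frac1n\sum_{i\le N}\rho(\Theta_i)^{-\hat\alpha}.$$
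*Let $G=\rho(\Gamma(\boldsymbol\theta))^{-\alpha}$ with $\boldsymbol\theta\sim S^{(l)}$. Then $nk^{-1/2}(\hat p_r-p_n)$ converges to a centered normal law with variance $\sigma_r^2$, where*
$$\sigma_0^2=EG,\qquad\sigma_1^2=EG^2+(E[G\log G])^2\le\sigma_0^2-E[G^2(1-G)].$$

*(iii) Let $\Gamma(\boldsymbol\theta)=\|\boldsymbol\theta\|$ and $\bar S(r)=S^{(l)}(\|\boldsymbol\theta\|>r)$. Take $q\to\infty$ with $q=o(k)$, and order the $\Theta_i$ decreasingly. Reject when*
$$\frac{\hat\alpha}q\sum_{i\le q}\log\frac{\Theta_{(i)}}{\Theta_{(q+1)}}$$
*is below the $p$-quantile of Fisher's $F_{2q,2N}$ law. If $r^\alpha\bar S(r)$ is eventually positive and non-decreasing, the asymptotic level is at most $p$. If $\bar S$ is regularly varying with index $-\beta$ and $\beta>\alpha$, the power tends to one.*

The estimators $\hat p_0$ and $\hat p_1$ are fixed-threshold, randomized versions of those in [8] and [13]. The semi-parametric one has strictly smaller asymptotic variance unless $G\in\{0,1\}$ almost surely. In (iii), $\int\|\boldsymbol\theta\|^\alpha dS^{(l)}$ is infinite under the null hypothesis and finite under the alternative.

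*Proof.* By Theorem 2.1(ii) and (5.1), at a cost $o(1)$ in total variation we may assume that $N$ is binomial with mean $k$. We may also assume that, given $N$, the pairs $(R_i,\Theta_i)$ are iid from the product law in (5.1). Then, given $N$, the variable $2N\alpha/\hat\alpha$ is $\chi^2_{2N}$ and is independent of the $\Theta_i$. This proves (i).

For (ii), condition (5.1) gives $np_n=kEG+o(\sqrt k)$. The variable $n\hat p_0$ is binomial with mean $kEG$, which gives its limit. For $\hat p_1$, uniformly over $x\in[0,1]$ and $\hat\alpha\ge\alpha/2$,
$$x^{\hat\alpha/\alpha}=x+(\hat\alpha/\alpha-1)\,x\log x+O\big((\hat\alpha/\alpha-1)^2\big).$$
The sum $\sum_{i\le N}\rho(\Theta_i)^{-\alpha}$ has mean $kEG$ and is asymptotically normal with variance $k(EG^2+o(1))$. Given $N$ and the $\Theta_i$, the variable $\sqrt k(\hat\alpha/\alpha-1)$ is asymptotically standard normal. This yields $\sigma_1^2$. Since $\sqrt x\,|\log x|\le1-x$ on $[0,1]$, we have $(E[G\log G])^2\le E[G(1-G)^2]$, which is the stated inequality.

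For (iii), under the null hypothesis $\bar S$ is eventually continuous, and $\bar S(re^y)/\bar S(r)\ge e^{-\alpha y}$ for large $r$ and all $y\ge0$. Also $\Theta_{(q+1)}\to\infty$ in probability. Given $N$ and a large value of $\Theta_{(q+1)}$, the sum of logarithms stochastically dominates $\chi^2_{2q}/(2\alpha)$. So the statistic dominates $F_{2q,2N}$. Under the alternative, Hill's estimator is consistent [12], so the statistic tends to $\alpha/\beta<1$. The critical value tends to $1$. ∎

## 6. Concluding remarks

The price is a worst case over a Lipschitz neighborhood. For one particular density, or over a smoother class, the error can be smaller. For example, randomized ranks are exact when the components are independent. We do not know the order for smoother classes.

The two bounds of Theorem 2.1 have the same order when $v_n=O(\varepsilon_n^2)$ and $e^b/n=O(\sqrt{\varepsilon_n})$. If $\varepsilon_n$ is dominated by observations that rarely occur in the sample, the bounds need not match, although the criterion in part (iii) still applies. Gaussian copulas are covered only by the upper bound, and singular laws by neither bound.

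Finally, the risk sets in Section 5 are specified on the standardized scale, that is, by marginal return periods. For sets specified in the units of $\mathbf Z$, the error of marginal extrapolation must be added.

## Appendix A

*Proof of Lemma 3.2.* Constants in this appendix are absolute. Write $\epsilon=\epsilon_j$. We may assume that $\epsilon$ is below a small constant, since otherwise there is nothing to prove. We use two known inequalities.

* If $W$ has a log-concave density on $\mathbb R$, then $\operatorname{Var}F(W)\le12\operatorname{Var}(W)\,EF'(W)^2$ for locally Lipschitz $F$ [3]. Summing over an orthonormal basis extends this to Hilbert-valued $F$.
* For a function $F$ of independent Bernoulli$(p_i)$ variables, $\operatorname{Var}F\le\sum_ip_i(1-p_i)E(\nabla_iF)^2$. Here $\nabla_iF$ is the change in $F$ when the $i$-th variable is switched from $0$ to $1$. This is the Efron–Stein inequality [4, Theorem 3.1].

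**Step 1: Preliminary bounds.** Write $\mathbf y=(x,\mathbf z)$ with $x=y^j$. Let $g(\mathbf z\mid x)=g(\mathbf y)/\lambda(x)$, and define elements of $L^2(d\mathbf z)$ by
$$u_x=\sqrt{g(\cdot\mid x)}\,\sin\vartheta(x,\cdot),\qquad\bar u_x=\sqrt{g(\cdot\mid x)}\,\cos\vartheta(x,\cdot).$$
The selection probability given $Y^j=x$ is $p(x)=\|u_x\|_2^2=1-\|\bar u_x\|_2^2$. Put
$$I(x)=E\big[(L^2+\ell_j^2)1_{B^+}\mid Y^j=x\big],\qquad w(x)=1\wedge ne^{-|x|}.$$
Then $\int wI\le4\epsilon$.

Almost everywhere, $|\partial_x\vartheta|\le2\cdot1_{B^+}$, and $\vartheta=0$ off $B^+$. With primes denoting derivatives in $x$, it follows that
$$L^2p\le I,\qquad\|u_x'\|_2^2\le CI(x),\qquad\|\bar u_x'\|_2\le CL,\qquad|p'|\le CI.\tag{A.1}$$

Sort the observations by their $j$-th components $W_1<\dots<W_n$, and index $(\xi_i,\mathbf z_i)$ in this order. Given $W=(W_i)$, these pairs are independent, and the law of the $i$-th depends only on $W_i$; compare [2].

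Let $\lambda_i$ be the density of $W_i$, and let $\omega_i=1/i+1/(n+1-i)$. We have
$$\sum_i\frac{\lambda_i}i=\frac\lambda\Lambda\big(1-(1-\Lambda)^n\big)\le w.$$
By symmetry, $\sum_i\omega_i\lambda_i\le2w$. With $p_i=Ep(W_i)$, this gives
$$L^2\sum_i\omega_ip_i\le\sum_i\omega_iEI(W_i)\le8\epsilon.\tag{A.2}$$

Next, $p(x)\le\int_x^{x+1}(p+|p'|)\le C\epsilon/w(x)$. For small $\epsilon$, the inequality $p(x)>1/4$ therefore forces $ne^{-|x|}\le C\epsilon$. Hence
$$P\big[\max_ip(W_i)>\tfrac14\big]\le C\epsilon,\qquad\max_ip_i\le\tfrac12.\tag{A.3}$$

Let $\mathcal S=(\xi_i,\xi_i\mathbf z_i)_{i\le n}$ be the record of the selected observations, and let $K=\sum_i\xi_i$. Let $\mathcal U$ be the ordered list of the $n-K$ unselected $\mathbf z_i$.

**Step 2: $\mathcal S$ is nearly independent of $W$.** Let $q_x$ be the law of one entry of $\mathcal S$ given $W_i=x$. Its root density is $(u_x,\|\bar u_x\|_2)$, an element of $L^2\oplus\mathbb R$.

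If $p(x)\le1/2$, the identity $\|u_x\|_2^2+\|\bar u_x\|_2^2=1$ bounds the derivative of $\|\bar u_x\|_2$ in absolute value by $\|u_x'\|_2$. If $p(x)>1/2$, its square is at most $CL^2\le2CI(x)$, by (A.1). In both cases the derivative of the root density has squared norm at most $CI(x)$.

The density $\lambda_i(x)\propto e^{ix}(1+e^x)^{-n-1}$ is log-concave. The variable $W_i$ is distributed as the logarithm of a ratio of independent gamma variables with shapes $i$ and $n+1-i$. Hence $\operatorname{Var}W_i\le2\omega_i$. Let $q_i^*=Eq_{W_i}$, and let $V$ be an independent copy of $W$. Convexity and the first inequality quoted above give
$$EH^2(q_{W_i},q_i^*)\le EH^2(q_{W_i},q_{V_i})\le C\omega_iEI(W_i).$$
Let $\mathcal S^*$ have independent entries with laws $q_i^*$, independently of $W$. By (A.2),
$$\mathrm{TV}\big((W,\mathcal S),(W,\mathcal S^*)\big)\le C\sqrt\epsilon.\tag{A.4}$$

**Step 3: The unselected positions are stable.** Let $K^*$ be the number of selections in $\mathcal S^*$. Let $\mathcal S'$ be a conditionally independent copy of $\mathcal S^*$ given $K^*$, with the pair independent of $W$. Extend both selection sequences by zeros beyond $n$. Let $a_1<a_2<\cdots$ and $a_1'<a_2'<\cdots$ be the positions of their zeros. We claim that
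$$E\sum_{m\le n-K^*}(W_{a_m}-W_{a_m'})^2\le C\epsilon/L^2.\tag{A.5}$$

Put $h(a)=\sum_{i<a}1/i$. Switching the $i$-th indicator from $0$ to $1$ replaces $a_m$ by $a_{m+1}$ exactly when $a_m\ge i$. So
$$\sum_m\big(\nabla_ih(a_m)\big)^2\le\sum_{r\ge i}G_r^2/r^2,$$
where $G_r$ is the distance from $r$ to the first zero after $r$. By (A.3), $P[G_r>s]\le2^{-s}$, so $EG_r^2\le6$. Conditional independence and the Efron–Stein inequality now give
$$\sum_mE\big(h(a_m)-h(a_m')\big)^2\le2\sum_m\operatorname{Var}h(a_m)\le24\sum_i\frac{p_i}i.$$

The variable $i\{\log\Lambda(W_{i+1})-\log\Lambda(W_i)\}$ is standard exponential. By Minkowski's inequality, for fixed $a,a'\le n$,
$$E\big(\log\Lambda(W_a)-\log\Lambda(W_{a'})\big)^2\le2\big(h(a)-h(a')\big)^2.$$
Thus the left side of (A.5), with $\log\Lambda(W_i)$ in place of $W_i$, is at most $48\sum_ip_i/i$.

The two sequences have equally many zeros among their first $n$ entries. Matching these zeros from the right therefore gives the same pairs as matching from the left. So the reflected argument bounds the corresponding sum for $\log(1-\Lambda(W_i))$ by $48\sum_ip_i/(n+1-i)$. Since $W_i=\log\Lambda(W_i)-\log(1-\Lambda(W_i))$, claim (A.5) follows from (A.2).

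**Step 4: Given $K$, the record $\mathcal S$ is nearly independent of $\mathcal U$.** Given $(W,\mathcal S)$, the entries of $\mathcal U$ are independent. An entry at position $x$ has root density $\bar u_x/\|\bar u_x\|_2$; where $p(x)=1$, define it arbitrarily. By (A.1), if $p(x),p(x')\le1/4$, the root densities at $x$ and $x'$ differ in norm by at most $CL|x-x'|$.

Use this rule to generate $\mathcal U^*$ from $(W,\mathcal S^*)$ and $\mathcal U'$ from $(W,\mathcal S')$. Conditioning on $(W,\mathcal S^*,\mathcal S')$ and using (A.3) and (A.5), we get
$$\mathrm{TV}\big((\mathcal S^*,\mathcal U^*),(\mathcal S^*,\mathcal U')\big)\le C\epsilon+C\sqrt\epsilon.$$
Together with (A.4), this yields
$$\mathrm{TV}\big((\mathcal S,\mathcal U),(\mathcal S^*,\mathcal U')\big)\le C\sqrt\epsilon.\tag{A.6}$$
The conditional law of $\mathcal U'$ given $\mathcal S^*$ depends only on $K^*$. Call this kernel $\mathcal G$.

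**Step 5: Conclusion.** Let $\Phi(W,\mathcal S)=\sum_i\xi_i\delta_{(W_i,\mathbf z_i)}$, and let $V$ be the fresh order statistics. Both arrays in the lemma are exchangeable. It therefore suffices to compare $(\Phi(V,\mathcal S),\mathcal U)$ with $(\Phi(W,\mathcal S),\mathcal U)$.

Let $Q$ be the law obtained by drawing $\Phi(W,\mathcal S)$ and then applying $\mathcal G$ to its total mass $K$. Since $V$ is independent of $(\mathcal S,\mathcal U)$, (A.6) and (A.4) show that the first pair is within $C\sqrt\epsilon$ of $Q$.

Given $K$, the selected and unselected observations form two independent samples. So the second pair is obtained in the same way as $Q$, with the kernel $\mathcal G^0_K=P[\mathcal U\in\cdot\mid K]$ in place of $\mathcal G_K$. Its distance from $Q$ is
$$E\,\mathrm{TV}(\mathcal G^0_K,\mathcal G_K)\le\mathrm{TV}\big((K,\mathcal U),(K^*,\mathcal U')\big)+\mathrm{TV}(K,K^*)\le C\sqrt\epsilon,$$
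by (A.6). ∎

## Appendix B

*Proof of Lemma 4.1.* The sequence of intervals $J_s$ containing $Z_1^1,\dots,Z_n^1$ has the same law for both signs and every $\tau$. Condition on this sequence. The groups of observations belonging to different intervals are then independent under $\bar P_\pm$.

Fix $s$, write $h=h_s$, and suppose that the group has $N\ge1$ members. Let $P_s$ be the law with density $f$, conditioned on $y^1\in J_s$. Norms are taken in $L^2(P_s)$ or $L^2(P_s^N)$.

**Step 1: One observation.** If $\tau_s=0$, its density with respect to $P_s$ is $1\pm\phi$. If $\tau_s=1$, let $T=T_\tau$ act on the first coordinate. The density is then
$$(1+\psi)(1\pm\phi\circ T),\qquad1+\psi(\mathbf y)=T'(y^1)\frac{f(T\mathbf y)}{f(\mathbf y)},$$
and $|\psi|\le Ch$.

Wherever $\phi$ or $\phi\circ T$ is non-zero, $T$ is translation by $h$. This reverses the sign of the sine in the definition of $\phi$. As $a$ is Lipschitz and $T$ preserves each cube,
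$$|\phi\circ T+\phi|\le Ch^21_B.$$
So the density equals $1+\psi\mp\phi\pm r$, where $r=(1+\psi)\,\phi\circ T+\phi$. The functions $\psi,\phi,r$ have mean zero under $P_s$, and
$$\|\psi\|\le Ch,\qquad\|\phi\|\le Ch\sqrt{p_s},\qquad\|r\|\le Ch^2\sqrt{p_s}.\tag{B.1}$$

**Step 2: One group.** For a function $x$ of mean zero, possibly complex-valued, put $\Pi(x)=\prod_{i\le N}(1+x(\mathbf y_i))$. The group has density
$$\rho_\pm=\tfrac12\big\{\Pi(\pm\phi)+\Pi(\psi\mp\phi\pm r)\big\}.$$

The map $\Pi$ is polynomial, and $\|\Pi(x)\|^2=(1+\|x\|^2)^N\le e^{N\|x\|^2}$. Apply Cauchy's estimate with increments of norm $N^{-1/2}$. For directions $x_1,x_2$ of mean zero, this gives
$$\|D\Pi(x)x_1\|\le Ce^{N\|x\|^2}\sqrt N\,\|x_1\|,\qquad\|D^2\Pi(x)(x_1,x_2)\|\le Ce^{N\|x\|^2}N\|x_1\|\|x_2\|.$$
Now
$$\begin{aligned}2(\rho_+-\rho_-)={}&\big[\Pi(\phi)-\Pi(-\phi)-\Pi(\psi+\phi)+\Pi(\psi-\phi)\big]\\&+\big[\Pi(\psi-\phi+r)-\Pi(\psi-\phi)\big]+\big[\Pi(\psi+\phi)-\Pi(\psi+\phi-r)\big].\end{aligned}$$
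The first bracket is a mixed second difference in the directions $\psi$ and $\phi$. The other two are first differences in the direction $r$. By (B.1),
$$\|\rho_+-\rho_-\|\le Ce^{CNh^2}Nh^2\sqrt{p_s}.$$

By the arithmetic-geometric mean inequality,
$$\rho_++\rho_-\ge\{\Pi(\phi)\Pi(-\phi)\}^{1/2}\ge e^{-CNh^2}.$$
The squared Hellinger distance for this group is therefore at most
$$\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}\,dP_s^N\le Ce^{CNh^2}N^2h^4p_s.$$

**Step 3: Summation.** The group size $N$ is binomial with mean $\mu_s$, and $h^2=\eta^2/m_s$. For $z\ge0$,
$$E[N^2e^{zN}]\le(\mu_se^z+\mu_s^2e^{2z})\exp\{\mu_s(e^z-1)\}.$$
At $z=Ch^2$, this is at most $C\mu_sm_s$. Subadditivity over the groups and (4.1) give
$$H^2(\bar P_+,\bar P_-)\le C\eta^4\sum_s\frac{\mu_sp_s}{m_s}\le C\eta^4\varepsilon.\qquad∎$$
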